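# Sharp two-sided Wasserstein-distance bounds for reconstructing jump-diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the Wasserstein distance $W$ between the path distributions of two $d$-dimensional jump-diffusion processes is related to the errors in their drift, diffusion, and jump functions. Xia, Li, Shen, and Chou bounded $W$ from above by these errors. We prove the converse, with optimal exponents. If $\mathcal E$ is the total $L^2$ error, taken modulo rotations of the Brownian motion and relabelings of the jump marks, then $c\,\mathcal E^q\le W\le C\,\mathcal E$. Here $q=3$ if $d=1$ or there are finitely many marks, and $q=4$ in general. The coefficients are Lipschitz in space and $\frac12$-Hölder in time, and the noise may be degenerate. The exponent $4$ is forced by jump distributions carried by von Koch curves. The lower bound needs only two-time marginals. For the temporally decoupled distance built from one-time marginals no such bound exists, but that distance controls all three errors at a deterministic initial point, again with an optimal exponent.

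## 1. Introduction

Jump-diffusion processes describe systems in finance, biology, and physics in which continuous fluctuations are interrupted by sudden events. We consider the $d$-dimensional equation

$$
dX_t=f(X_t,t)\,dt+\sigma(X_t,t)\,dB_t+\int_U\beta(X_{t-},\xi,t)\,\tilde N(dt,d\xi),\qquad t\in[0,T].\tag{1}
$$

Here $B$ is an $m$-dimensional Brownian motion, and $N$ is an independent Poisson random measure with intensity $dt\,\nu(d\xi)$ and marks in a Borel set $U\subseteq\mathbb R$. Its compensated version is $\tilde N$. To reconstruct Eq. (1) from data, one fits a second equation

$$
d\hat X_t=\hat f(\hat X_t,t)\,dt+\hat\sigma(\hat X_t,t)\,d\hat B_t+\int_U\hat\beta(\hat X_{t-},\xi,t)\,\hat N(dt,d\xi),\tag{2}
$$

where $(\hat B,\hat N)$ has the law of $(B,\tilde N)$. Let $\mu,\hat\mu$ be the laws of $X,\hat X$ on $L^2([0,T];\mathbb R^d)$. Xia, Li, Shen, and Chou [1, Theorem 2.1 and Corollary 2.1] proved that

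$$
W_2(\mu,\hat\mu)\le C\sqrt H,\qquad H=\mathbb E\int_0^T\Big(|f-\hat f|^2+|\sigma-\hat\sigma|^2+\int_U|\beta-\hat\beta|^2d\nu\Big)(X_t,t)\,dt.\tag{3}
$$

Eq. (3) says that a small Wasserstein loss is necessary for a good reconstruction. Whether it is sufficient is a question about lower bounds. The lower bound in [1, Theorem 3.3] sees the diffusion and jump functions only through the sum of their averaged second moments. A bound that involves both errors was left open there.

Most related estimates go in the same direction as Eq. (3). Upper bounds are known for uncertain parameters [2] and for smooth Wasserstein distances between scalar jump-diffusions [3]. Transport distances between Lévy triplets, and the upper bounds they give, are developed in [4, 5, 6]. Lower bounds for marginals of Lévy processes appear in [7]. Autran [8] obtains expansions and matching bounds for scalar infinitely divisible laws, and shows that their distance can be quadratic in a perturbation of the jump measure. Identifiability of drift and diffusion from time marginals is studied in [9]. We know of no earlier converse to Eq. (3) for state-dependent jump-diffusions.

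Two ideas in our proof come from other settings. Lipschitz continuity of transition kernels is used to pass from joint to conditional distributions in adapted optimal transport [10, 11]. Thresholding increments, or taking their low powers, separates jumps from Brownian noise in high-frequency statistics [12, 13].

### 1.1. Contribution

We turn Eq. (3) into a two-sided estimate and determine its exponents. In detail, we

1. replace $H$ by a smaller error $\mathcal E^2$ that does not depend on how the noise is represented, and prove $c\,\mathcal E^q\le W_2(\mu,\hat\mu)\le C\,\mathcal E$. The drift, diffusion, and jump errors are controlled separately.
2. show that the exponents are optimal. For general marks, the best $q$ is $3$ on the line and $4$ in every dimension $d\ge2$.
3. answer the question in [1] about the temporally decoupled distance. It cannot control the integrated diffusion and jump errors, even when the drift is known. It does control all errors at a deterministic initial point, and its two-time version controls the integrated errors.

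### 1.2. Organization

Section 2 states the two-sided bound and its optimality. Section 3 treats temporally decoupled distances and deduces the lower bound. Section 4 gives the examples that prove optimality, and Section 5 lists remaining questions. The longer proofs are in the appendices.

## 2. The $W$-distance and the errors in the drift, diffusion, and jump functions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle x\rangle=1+|x|$.

**Assumption 2.1.** We have $0<\lambda:=\nu(U)<\infty$. There is a constant $L$ such that the following hold for $(f,\sigma,\beta)$ and for $(\hat f,\hat\sigma,\hat\beta)$.

(i) $|f(x,t)-f(y,t)|+|\sigma(x,t)-\sigma(y,t)|+\sup_\xi|\beta(x,\xi,t)-\beta(y,\xi,t)|\le L|x-y|$.

(ii) $|f(x,t)-f(x,s)|+|\sigma(x,t)-\sigma(x,s)|+\|\beta(x,\cdot,t)-\beta(x,\cdot,s)\|_{L^2(\nu)}\le L\langle x\rangle|t-s|^{1/2}$.

(iii) $|f(0,t)|+|\sigma(0,t)|+\|\beta(0,\cdot,t)\|_{L^8(\nu)}\le L$. The initial values $X_0,\hat X_0$ are independent of the noises and have the same law, with $\mathbb E|X_0|^8\le L$.

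Finiteness of $\nu$ and condition (i) are assumed in [1]. Condition (ii) is automatic for autonomous equations. No converse to Eq. (3) is possible without some regularity in time, as $f=0$, $\hat f=\cos nt$ shows.

Constants $c,C>0$ depend only on $d,m,T,L,\nu$. Standard moment estimates give $\sup_t\mathbb E(|X_t|^8+|\hat X_t|^8)\le C$. For finite measures of equal mass, $W_p^p$ is the least value of $\int|z-z'|^p\,d\pi$ over their couplings $\pi$.

The quantity $H$ cannot be bounded in terms of $W_2(\mu,\hat\mu)$, since replacing $\sigma$ by $-\sigma$ does not change $\mu$. We remove such ambiguities by using distances of the kind studied in [4, 5].

**Definition 2.1.** Let $K_{x,t}$ and $\hat K_{x,t}$ be the images of $\nu$ under $\beta(x,\cdot,t)$ and $\hat\beta(x,\cdot,t)$. At each $(x,t)$ put

$$
D_f=|f-\hat f|,\qquad D_\sigma=W_2\big(\mathcal N(0,\sigma\sigma^T),\mathcal N(0,\hat\sigma\hat\sigma^T)\big),\qquad D_\beta=W_2(K,\hat K),\qquad D_{\beta,1}=W_1(K,\hat K).
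$$

For each of these four functions let $\mathcal E_\bullet^2=\mathbb E\int_0^TD_\bullet(X_t,t)^2dt$. The total error is given by $\mathcal E^2=\mathcal E_f^2+\mathcal E_\sigma^2+\mathcal E_\beta^2$.

The formula for $W_2$ between Gaussians (see [14]) and disintegration of couplings give

$$
D_\sigma=\min_{O}|\sigma-\hat\sigma O|,\qquad D_\beta^2=\min_\pi\int|\beta(x,\xi,t)-\hat\beta(x,\xi',t)|^2\,\pi(d\xi,d\xi').\tag{4}
$$

Here $O$ ranges over orthogonal $m\times m$ matrices and $\pi$ over couplings of $\nu$ with itself. Hence $\mathcal E^2\le H$. By the triangle inequality,

$$
D_\bullet(x,t)\le C\langle x\rangle,\qquad|D_\bullet(x,t)-D_\bullet(y,s)|\le C|x-y|+C\langle x\rangle|t-s|^{1/2}.\tag{5}
$$

**Theorem 2.1.** (Two-sided error bound) Suppose Assumption 2.1 holds. Let $q=3$ if $d=1$ or $U$ is finite, and let $q=4$ otherwise. Then

$$
c\,\mathcal E^q\le W_2(\mu,\hat\mu)\le C\,\mathcal E.\tag{6}
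$$

More precisely,

$$
\mathcal E_f^3+\mathcal E_\sigma^2+\mathcal E_\beta^q+\mathcal E_{\beta,1}^3\le C\,W_2(\mu,\hat\mu).\tag{7}
$$

The upper bound is a coupling argument of a known type and is proved in Appendix A. The main assertion is Eq. (7), which we derive in Section 3. It requires no ellipticity, no lower bound on jump sizes, and no prior knowledge of the drift.

In the scalar case the ambiguities can be removed by a normalization, and we obtain a converse to Eq. (3) as it stands.

**Corollary 2.1.** Suppose in addition that $d=m=1$, that $\sigma,\hat\sigma\ge0$, and that $\beta,\hat\beta$ are nondecreasing in $\xi$. Then $cH^{3/2}\le W_2(\mu,\hat\mu)\le CH^{1/2}$.

*Proof.* The minima in Eq. (4) are attained at $O=1$ and at the diagonal coupling, because monotone couplings are optimal on the line. Thus $\mathcal E^2=H$. ∎

**Theorem 2.2.** (Optimality of the exponents) Write $W=W_2(\mu,\hat\mu)$. Each of the following is realized, along a sequence $\varepsilon\to0$, by pairs of equations satisfying Assumption 2.1 with a fixed $L$.

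(a) For any $d$ and $\nu$: $\mathcal E\le C\varepsilon$ and $W\ge c\varepsilon$.

(b) For any $d$ and $\nu$: $\mathcal E_f\ge c\varepsilon$ and $W\le C\varepsilon^3$.

(c) For any $d$ and $\nu$: $\mathcal E_\sigma\ge c\varepsilon$ and $W\le C\varepsilon^2$.

(d) For $\nu$ equal to Lebesgue measure on $[-1,2]$, and for $\alpha=1$ or any $\alpha\in(1,2]$ with $\alpha<d$:
$$\mathcal E_\beta\ge c\varepsilon\quad\text{and}\quad W\le C\varepsilon^{2+\alpha}.$$
Here the coefficients are bounded and autonomous, and the constants may depend on $\alpha$. For $\alpha=1$ we also have $\mathcal E_f,\mathcal E_{\beta,1}\ge c\varepsilon$.

Theorem 2.2 is proved in Section 4. By (b), the exponent $q$ in Eq. (6) can never be less than $3$. By (d), for general marks and $d\ge2$ it cannot be less than $4$.

## 3. Temporally decoupled $W_2$ distances

The path distance is hard to estimate from samples. For this reason, [1] uses the loss

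$$
\tilde W^2=\int_0^TW_2^2(\mu_t,\hat\mu_t)\,dt,
$$

where $\mu_t,\hat\mu_t$ are the laws of $X_t,\hat X_t$. Example 4.1 shows that $\tilde W$ can vanish while $\mathcal E_\sigma$ and $\mathcal E_\beta$ are positive. Keeping two times together repairs this.

**Definition 3.1.** For $0<h\le h_0:=\min(1,T/2)$, let

$$
w(t,h)=W_2\big(\mathrm{Law}(X_t,X_{t+h}),\mathrm{Law}(\hat X_t,\hat X_{t+h})\big),\qquad\tilde W_h^2=\int_0^{T-h}w(t,h)^2\,dt.
$$

A coupling of the paths induces a coupling of every two-time marginal, and these induce couplings of the one-time marginals. Therefore

$$
\tilde W\le\tilde W_h\le\sqrt2\,W_2(\mu,\hat\mu).\tag{8}
$$

**Theorem 3.1.** (Error bounds from two-time marginals) Under Assumption 2.1, for $0<h\le h_0$,

$$
\mathcal E_f\le C\Big(\sqrt h+\frac{\tilde W_h}{h}\Big),\qquad
\mathcal E_\sigma\le C\Big(\sqrt h+\frac{\tilde W_h}{\sqrt h}\Big),\qquad
\mathcal E_\beta\le C\Big(\sqrt h+\frac{\tilde W_h+\tilde W_{h^{4/3}}}{h^{(q-1)/2}}\Big).
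$$

In every dimension, the last bound holds for $\mathcal E_{\beta,1}$ with $3$ in place of $q$.

The proof is in Appendix D and uses the lemmas of Appendices B and C. It applies a state-dependent test function to the increment $X_{t+h}-X_t$. The second lag $h^{4/3}$ detects small jumps that Brownian noise masks at lag $h$.

*Proof of the lower bounds in Theorem 2.1.* Write $W=W_2(\mu,\hat\mu)$. By Eq. (8), the four errors in Eq. (7) satisfy
$$\mathcal E_\bullet\le C\big(\sqrt h+Wh^{-(k-1)/2}\big)$$
with $k=3,2,q,3$, respectively. If $0<W^{2/k}\le h_0$, take $h=W^{2/k}$ to get $\mathcal E_\bullet^k\le CW$. If $W=0$, let $h\to0$. If $W^{2/k}>h_0$, use $\mathcal E_\bullet\le C$. This proves Eq. (7). The lower bound in Eq. (6) follows since the errors are bounded and $q\ge3$. ∎

Each $w(t,h)$ is a distance between measures on $\mathbb R^{2d}$ with bounded eighth moments. The sampling error of $\tilde W_h$ is therefore governed by the rates of [15] in dimension $2d$, whatever the number of time steps. This retains the advantage that motivated decoupling in [1].

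For the one-time distance itself, the three errors can be separated at the initial point.

**Theorem 3.2.** (Lower bound for the temporally decoupled distance) Suppose Assumption 2.1 holds and $X_0=\hat X_0=x$ is deterministic. With all errors evaluated at $(x,0)$,

$$
\tilde W\ge c\big(D_f^4+D_\sigma^3+D_\beta^{11/3}\big).
$$

In particular, $\tilde W\ge c\,(D_f+D_\sigma+D_\beta)^4$. The exponent $4$ in this last bound is optimal.

The inequality is proved in Appendix D and its optimality in Example 4.2. For autonomous equations, Theorem 3.2 controls the coefficients at every point from which the experiment is started.

## 4. Examples

**Example 4.1.** (One-time marginals are not enough) Different dynamics can have the same marginals, as is familiar from mimicking theorems [16]. Here this happens with a common drift. Let $d=1$, let $U$ be one point with $\lambda=\frac12$, and let $X_0=\hat X_0\sim\mathcal N(0,1)$. Consider

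$$
dX_t=-X_t\,dt+\sqrt2\,dB_t,\qquad d\hat X_t=-\hat X_t\,dt-2\hat X_{t-}\,d\tilde N_t.
$$

The first process is a stationary Ornstein–Uhlenbeck process, and the second is $(-1)^{N_t}X_0$. All marginals are $\mathcal N(0,1)$. Thus $\tilde W=0$, whereas $\mathcal E_\sigma^2=\mathcal E_\beta^2=2T$.

We also have $\tilde W=0$ between $X$ and the constant process $X_0$, which has no noise. So the bound in [1, Theorem 3.3] needs a restriction on the drift, whose contribution to the covariance of $X_t$ is omitted there. We do not use that theorem.

**Example 4.2.** (Drift and diffusion) We work in the first coordinate, start at $0$, and set every unspecified coefficient to zero.

The drift $\hat f=\varepsilon$ proves Theorem 2.2(a). The drift $\hat f=\varepsilon\cos(t/\varepsilon^2)$ is $\frac12$-Hölder uniformly in $\varepsilon$ and gives $|\hat X_t|\le\varepsilon^3$. This proves (b).

Next let $k(s)=s(1-s)_+^2$ and $\hat f=\varepsilon k'(t/\varepsilon^2)$. Then $D_f(0,0)=\varepsilon$ and $\hat X_t=\varepsilon^3k(t/\varepsilon^2)$, so $\tilde W\le\varepsilon^4$. This proves the optimality in Theorem 3.2.

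For (c), take $\sigma=1$ and $\hat\sigma(t)=(1+\varepsilon\cos(2\pi t/\varepsilon^2))^{1/2}$, so that $\mathcal E_\sigma\ge c\varepsilon$. Put $M_t=\int_0^t\hat\sigma\,dB$ and $v(t)=\int_0^t\hat\sigma^2ds$. Note that $v(\varepsilon^2)=\varepsilon^2$. Let $G\sim\mathcal N(0,\varepsilon^2)$ be independent of $B$. On $[0,\varepsilon^2]$, the processes

$$
B_t+\frac t{\varepsilon^2}(G-B_{\varepsilon^2})\qquad\text{and}\qquad M_t+\frac{v(t)}{\varepsilon^2}(G-M_{\varepsilon^2})
$$

have the laws of $B$ and $M$, and both end at $G$. On this interval $\|M_t-B_t\|_2\le\varepsilon^2$ and $|v(t)-t|\le\varepsilon^3$. Hence the two processes differ by at most $C\varepsilon^2$ in $L^2(\mathbb P)$ at each time. Concatenating independent copies gives $W\le C\varepsilon^2$.

**Example 4.3.** (Jumps on a von Koch curve) We prove Theorem 2.2(d). The idea is to slide the jump distribution along a long, crumpled curve. Every jump may move by order $\varepsilon$, but the only net effect is a transfer of mass of order $\varepsilon^\alpha$ between the two endpoints.

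*The curve.* We use a curve $\gamma:[0,1]\to\mathbb R^d$ with

$$
A^{-1}|s-s'|^{1/\alpha}\le|\gamma(s)-\gamma(s')|\le A|s-s'|^{1/\alpha}.
$$

For $\alpha=1$ take a segment. For $1<\alpha<d$, such curves exist by Assouad [17, §4]. The planar ones are the classical von Koch curves with variable angle, and they already suffice to exclude every exponent below $4$. Translate $\gamma$ into $\{x_1\ge3\}$.

Let $\varepsilon=n^{-1/\alpha}$. Let $\gamma_n$ interpolate $\gamma$ linearly between the points $j/n$, and extend it by constants outside $[0,1]$. Then $\mathrm{Lip}(\gamma_n)\le An\varepsilon$, and $|\gamma_n-\gamma|\le A\varepsilon$ on $[0,1]$. Since $\alpha\le2$, there is $C_0$ independent of $n$ such that

$$
|s-s'|\le A^\alpha\big(2A\varepsilon+|\gamma_n(s)-\gamma_n(s')|\big)^\alpha\le\frac{C_0}n\Big(1+\frac{|\gamma_n(s)-\gamma_n(s')|^2}{\varepsilon^2}\Big),\qquad s,s'\in[0,1].\tag{9}
$$

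Put $a=16C_0/n$, and take $n$ so large that $a\le\frac12$.

*The equations.* Let $\theta(b)=e^{-b^2/2}\sin(b/\varepsilon)$. Define $\vartheta(\tanh b)=\theta(b)$, and $\vartheta=0$ outside $(-1,1)$. Then $\mathrm{Lip}(\vartheta)\le C/\varepsilon$. Let $\chi$ be a Lipschitz cutoff equal to $1$ on $\{|x|\le1\}$ and to $0$ on $\{|x|\ge2\}$. With $m=1$ and $X_0=\hat X_0=0$, set

$$
\begin{aligned}
\beta(x,\xi)&=\chi(x)\big(\gamma_n(\xi)-x\big),&\hat\beta(x,\xi)&=\chi(x)\big(\gamma_n(\xi+a\vartheta(x_1))-x\big),\\
f(x)&=-x_1\sigma(x)+\textstyle\int\beta\,d\nu,&\hat f(x)&=-x_1\sigma(x)+\textstyle\int\hat\beta\,d\nu,
\end{aligned}
$$

where $\sigma(x)=\hat\sigma(x)=(1-x_1^2)_+e_1$. Since $\mathrm{Lip}(\gamma_n)\,a\,\mathrm{Lip}(\vartheta)\le C$, all coefficients are bounded and Lipschitz uniformly in $n$.

By Itô's formula, each process equals $\tanh(B_t)e_1$, for its own Brownian motion $B$, until its first Poisson time $\tau$. It then jumps to a point $\gamma_n(S)$ with $S\in[0,1]$ and stays there. Given $(B,\tau)$, the law of $S$ is $\eta/3$ for $X$ and $\eta_{B_\tau}/3$ for $\hat X$, where

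$$
\eta=\mathrm{Leb}_{[0,1]}+\delta_0+\delta_1,\qquad\eta_b=\eta+a\theta(b)(\delta_1-\delta_0).
$$

*The jump error.* At $x=\tanh(b)e_1$, the measures $K$ and $\hat K$ are the images of $\eta$ and $\eta_b$ under $\gamma_n-x$. Lift an optimal coupling of $K,\hat K$ to a coupling of $\eta,\eta_b$ and integrate Eq. (9). The first moments of $\eta$ and $\eta_b$ differ by $a|\theta(b)|$, so

$$
a|\theta(b)|\le\frac{C_0}n\big(3+\varepsilon^{-2}D_\beta(x)^2\big).
$$

Thus $D_\beta(x)\ge\varepsilon$ whenever $|\theta(b)|\ge\frac14$. For $t\in[T/2,T]$ and small $\varepsilon$, the event $\{\tau>t,\ |\theta(B_t)|\ge\frac14\}$ has probability at least $c$. Hence $\mathcal E_\beta\ge c\varepsilon$. Moreover,
$$D_{\beta,1}(x)\ge D_f(x)=a|\theta(b)|\,|\gamma(1)-\gamma(0)|,$$
which gives the additional claims for $\alpha=1$.

*The path distance.* Since $\theta$ is odd, $\mathbb E\theta(B_t)=0$. So $(\tau,S)$ has the same law in the two models. On $\{\tau>T\}$ we couple the paths identically. Otherwise we give both paths the same $(\tau,S)$ and condition on it.

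For $X$, the conditional law of $(B_t)_{t\le\tau}$ is Wiener measure. For $\hat X$, it has density $1+\varsigma a\theta(B_\tau)$ with respect to Wiener measure, where $\varsigma=1_{\{S=1\}}-1_{\{S=0\}}$. We couple these laws through the Föllmer drift [18]. The heat semigroup satisfies

$$
P_s\theta(b)=\frac1{\sqrt{1+s}}\exp\Big(-\frac{b^2+s\varepsilon^{-2}}{2(1+s)}\Big)\sin\frac b{\varepsilon(1+s)},
$$

so $|(P_s\theta)'|\le C\varepsilon^{-1}e^{-cs/\varepsilon^2}$ for $s\le T$. By Girsanov's theorem, under the weighted law

$$
B_t'=B_t-\int_0^t\frac{\varsigma a\,(P_{\tau-s}\theta)'(B_s)}{1+\varsigma a\,P_{\tau-s}\theta(B_s)}\,ds
$$

is a Brownian motion. The denominator is at least $\frac12$, so $|B_t-B_t'|\le Ca\varepsilon\,e^{-c(\tau-t)/\varepsilon^2}$.

Use $B'$ for $X$ and $B$ for $\hat X$. The paths coincide after $\tau$, and $\tanh$ is $1$-Lipschitz. Hence $\int_0^T|X_t-\hat X_t|^2dt\le Ca^2\varepsilon^4$. Since $a=16C_0\varepsilon^\alpha$, we obtain $W\le C\varepsilon^{2+\alpha}$. This completes the proof of Theorem 2.2.

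## 5. Summary & conclusions

Under Assumption 2.1, a small $W_2$ distance between path distributions is both necessary and sufficient for small errors in the drift, diffusion, and jump functions. The optimal exponent for the total error is $3$ on the line or with finitely many marks, and $4$ for general marks in higher dimensions. Two-time marginals suffice for these bounds, and one-time marginals do not.

Some finer questions remain. For $d=2$ our examples approach the exponent $4$ without attaining it, so a logarithmic improvement of Eq. (6) is not excluded there. For finite $U$ the exponent $3$ is optimal for the total error, but we do not claim that it is optimal for $\mathcal E_\beta$ alone. Infinite jump activity, and the numerical performance of $\tilde W_h$ as a training loss, are not treated here.

## Appendix A. Proof of the upper bound in Theorem 2.1

We follow the Gronwall argument of [1], after rotating the Brownian motion and relabeling the marks. Such relabeling goes back to Tanaka [19]; see also [4, 5].

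Fix $\eta>0$. The square root of the integral in Eq. (4), and the function $|\sigma-\hat\sigma O|$, are continuous in $(x,t)$ uniformly in $\pi$ and $O$. We can therefore choose $O_{x,t}$ and $\pi_{x,t}$ that attain $D_\sigma$ and $D_\beta$ within $\eta$ and are constant on the cells of a countable Borel partition. On each cell choose a Borel map $\Psi_{x,t}:U\times[0,1]\to U$ such that $(\xi,\zeta)\mapsto(\xi,\Psi_{x,t}(\xi,\zeta))$ sends $\nu\otimes\mathrm{Leb}$ to $\pi_{x,t}$.

Attach an independent uniform variable $\zeta$ to each point $(t,\xi)$ of $N$. The points $(t,\Psi_{X_{t-},t}(\xi,\zeta))$ have compensator $dt\,\nu(d\xi')$. The continuous martingale $\hat B_t=\int_0^tO_{X_{s-},s}\,dB_s$ has covariation $tI$. By the Lévy and Watanabe characterizations [20, Chapter II, §6], these are a Poisson random measure and a Brownian motion, independent of each other and of $X_0$.

Solve Eq. (2) with these noises and $\hat X_0=X_0$. In the equation for $X-\hat X$, add and subtract the hatted coefficients evaluated at $X$. Doob's inequality, the Itô isometries, and Assumption 2.1(i) show that $u(t)=\mathbb E\sup_{s\le t}|X_s-\hat X_s|^2$ satisfies

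$$
u(t)\le C(\mathcal E^2+\eta^2)+C\int_0^tu(s)\,ds.
$$

Gronwall's lemma gives $W_2^2(\mu,\hat\mu)\le Tu(T)\le C(\mathcal E^2+\eta^2)$. Now let $\eta\to0$. ∎

## Appendix B. Short-time estimates

A pair $(v,g)$ of functions on $\mathbb R^d$ is called *$r$-admissible* if $v=0$ on $\{|z|\le r\}$, the function $g\ge0$ is $C$-Lipschitz with $g(0)=0$, and

$$
|v(z')-v(z)|\le g(z)|z'-z|+C|z'-z|^2\qquad\text{for all }z,z'.\tag{B.1}
$$

Taking $z=0$ gives $|v(z')|\le C|z'|^2$.

Eq. (B.1) remains true, with a larger constant, when $g$ is replaced by $\bar g=g\,1_{\{|z|>r/2\}}$. Indeed, if $|z|\le r/2$ and $v(z')\ne0$, then $v(z)=0$ and $|z'|\le2|z'-z|$.

**Lemma B.1.** Let $h\le1$ and $t+h\le T$. Start Eq. (1) at $X_t=x$, and put $\Delta=X_{t+h}-x$ and $K=K_{x,t}$.

(a) $\mathbb E|\Delta|^p\le Ch\langle x\rangle^p$ for $p=2,4$.

(b) $|\mathbb E\Delta-hf(x,t)|\le Ch^{3/2}\langle x\rangle$ and $\mathbb E|\Delta-\sigma(x,t)(B_{t+h}-B_t)|\le Ch\langle x\rangle$.

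(c) $\mathbb P(|\Delta|>r)\le\lambda h+C\langle x\rangle^8h^4r^{-8}$.

(d) If $(v,g)$ is $r$-admissible and $\kappa=\langle x\rangle^8(h+h^3r^{-6})$, then

$$
\Big|\frac1h\mathbb Ev(\Delta)-\int v\,dK\Big|\le C\langle x\rangle\sqrt h\,\|g\|_{L^2(K)}+C\kappa,\qquad\frac1h\mathbb E\bar g(\Delta)^2\le C\|g\|_{L^2(K)}^2+C\kappa.
$$

The same statements hold for Eq. (2).

*Proof.* Part (a) is the standard moment estimate for Lipschitz equations with jumps.

By (a) and Assumption 2.1, for $s\in[t,t+h]$ the differences $f(X_s,s)-f(x,t)$ and $\sigma(X_s,s)-\sigma(x,t)$ have $L^2$ norm at most $C\sqrt h\langle x\rangle$. Since $\nu$ is finite, the compensated jump integral has $L^1$ norm at most $2\mathbb E\int_t^{t+h}\int|\beta|\,d\nu\,ds\le Ch\langle x\rangle$. These facts give (b).

Let $n$ be the number of Poisson points in $(t,t+h]\times U$. Between Poisson times, $X$ solves the continuous equation with coefficients $f-\int\beta\,d\nu$ and $\sigma$.

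On $\{n=0\}$ we therefore have $\mathbb E[|\Delta|^8\mid n=0]\le Ch^4\langle x\rangle^8$. This proves (c). Since $|v(z)|+\bar g(z)^2\le C|z|^8r^{-6}$, this event contributes at most $Ch\kappa$ to both expectations in (d).

Each jump, and each continuous stretch, multiplies $\mathbb E\langle X\rangle^2$ by at most a constant. Thus $\mathbb E[|\Delta|^2\mid n]\le C^n\langle x\rangle^2$ for $n\ge1$. Summing against the Poisson weights shows that $\{n\ge2\}$ contributes at most $Ch^2\langle x\rangle^2$.

Given $n=1$, the jump time $\tau$ and the mark $\xi\sim\nu/\lambda$ are independent of each other and of $B$. Write $\Delta=\beta(x,\xi,t)+R$, where

$$
R=(X_{\tau-}-x)+\big(\beta(X_{\tau-},\xi,\tau)-\beta(x,\xi,t)\big)+(X_{t+h}-X_\tau).
$$

Each of the three terms has conditional second moment at most $Ch\langle x\rangle^2$. Apply Eq. (B.1) at $z=\beta(x,\xi,t)$, and use $g(\Delta)\le g(z)+C|R|$. Since $\mathbb P(n=1)=\lambda h+O(h^2)$ and $\int|v|\,dK\le C\langle x\rangle^2$, part (d) follows from the Cauchy–Schwarz inequality. ∎

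## Appendix C. Test functions

Call $u:\mathbb R^d\to\mathbb R$ *regular* if $u(0)=0$, $\nabla u(0)=0$, and $\nabla u$ is $C$-Lipschitz. Let $S_b(s)=\mathrm{sgn}(s)(|s|-b)_+$.

We construct families $(u_x)$ of regular functions that detect the errors. The difference between the exponents $3$ and $4$ comes from whether we can arrange that

$$
|u_x(z)-u_y(z)|\le C|x-y|\,|z|.\tag{C.1}
$$

**Lemma C.1.** For $x\in\mathbb R^d$, let $P_x,\hat P_x$ be measures on $\mathbb R^d$ of mass $\ell$ with finite first moments. Suppose $W_1(P_x,P_y)+W_1(\hat P_x,\hat P_y)\le A|x-y|$, and put $D(x)=W_1(P_x,\hat P_x)$. Then there are regular functions $u_x$ satisfying Eq. (C.1) and

$$
|\nabla u_x|\le2D(x),\qquad\int u_x\,d(P_x-\hat P_x)\ge D(x)^2/8.
$$

The constants depend only on $d,\ell,A$.

*Proof.* Let $\Omega=\{D>0\}$. For $y\in\Omega$, Kantorovich duality gives a $1$-Lipschitz $\phi$ with $\phi(0)=0$ and $\int\phi\,d(P_y-\hat P_y)=D(y)$. Put $b=D(y)/(12\ell)$ and mollify $S_{2b}\circ\phi$ at radius $b$. The result is $1$-Lipschitz, vanishes near $0$, is within $3b$ of $\phi$, and has Hessian at most $C/b$. Multiplying it by $D(y)$ gives a regular function $\phi_y$ with

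$$
|\nabla\phi_y|\le D(y),\qquad\int\phi_y\,d(P_y-\hat P_y)\ge D(y)^2/2.
$$

We glue these functions with a Whitney partition of unity. The function $s=D/(16A)$ is $\frac1{16}$-Lipschitz. Choose a maximal disjoint family of balls $B(y_i,s(y_i))$ with $y_i\in\Omega$. The balls with tripled radii cover $\Omega$. On $B_i=B(y_i,4s(y_i))$ we have $\frac34D(y_i)\le D\le\frac54D(y_i)$. By comparing volumes, the $B_i$ are locally finite in $\Omega$ and have bounded overlap. Normalizing cutoff functions gives a partition of unity $(\chi_i)$ on $\Omega$, subordinate to $(B_i)$, with $|\nabla\chi_i|\le C/D(y_i)$.

Set $u_x=\sum_i\chi_i(x)\phi_{y_i}$ on $\Omega$ and $u_x=0$ elsewhere. For $x\in B_i$ we have $|\nabla\phi_{y_i}|\le2D(x)$ and

$$
\int\phi_{y_i}\,d(P_x-\hat P_x)\ge\tfrac12D(y_i)^2-AD(y_i)|x-y_i|\ge\tfrac14D(y_i)^2\ge\tfrac18D(x)^2.
$$

Finally, $x\mapsto u_x(z)$ is locally $C|z|$-Lipschitz on $\Omega$. It tends to $0$ at $\partial\Omega$, because $|u_x(z)|\le2D(x)|z|$. This gives Eq. (C.1). ∎

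From now on we fix $t$ and omit it from the notation.

**Lemma C.2.** There are regular functions $u_x$ with

$$
\int u_x\,d(K_x-\hat K_x)\ge\tfrac12D_\beta(x)^2,\qquad\|\nabla u_x\|_{L^2(K_x+\hat K_x)}\le6D_\beta(x).
$$

If $d=1$, they can be chosen to satisfy Eq. (C.1).

*Proof.* Let $\pi$ be an optimal quadratic coupling of $K_x+2\lambda\delta_0$ and $\hat K_x+2\lambda\delta_0$, with cost $D_0^2$. It has an atom of mass at least $\lambda$ at $(0,0)$.

Clearly $D_0\le D_\beta$. Conversely, the parts of $K_x$ and $\hat K_x$ that $\pi$ matches with the added mass have equal total mass. Matching them with each other, and using $|z-z'|^2\le2|z|^2+2|z'|^2$, gives $D_\beta^2\le2D_0^2$.

There is a proper lower semicontinuous convex function $\varphi$ with $z'\in\partial\varphi(z)$ for $\pi$-almost all $(z,z')$ [21, Theorem 5.10]. We use Minty's change of variables [22]. The function $M(s)=\min_z\{\varphi(z)+\frac12|s-z|^2\}$ is $C^{1,1}$ with $0\le\nabla^2M\le I$. It satisfies $\nabla M(z+z')=z'$ whenever $z'\in\partial\varphi(z)$. Hence $G(s)=\frac12|s|^2-2M(s)+2M(0)$ satisfies

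$$
G(0)=0,\qquad\mathrm{Lip}(\nabla G)\le1,\qquad\nabla G(z+z')=z-z'\quad\pi\text{-a.e.}\tag{C.2}
$$

Put $u_x(z)=G(2z)$. Its gradient is $4$-Lipschitz, and it vanishes at $0$ because of the atom. For $\pi$-almost every pair, the gradient at the midpoint $(z+z')/2$ equals $2(z-z')$. Expanding about the midpoint gives

$$
u_x(z)-u_x(z')\ge2|z-z'|^2-|z-z'|^2=|z-z'|^2,\qquad|\nabla u_x(z)|,\ |\nabla u_x(z')|\le4|z-z'|.
$$

Integration against $\pi$ proves the two bounds.

For $d=1$, let $Q_x,\hat Q_x$ be the quantile functions on $(0,3\lambda)$ of the two augmented measures. Take $\pi$ to be the image of Lebesgue measure under $(Q_x,\hat Q_x)$. Define $G=G_x$ by $G_x(0)=0$ and

$$
G_x'(s)=\inf_p\big\{Q_x(p)-\hat Q_x(p)+|s-Q_x(p)-\hat Q_x(p)|\big\}.
$$

Both quantile functions are nondecreasing, so $Q_x-\hat Q_x$ is a $1$-Lipschitz function of $Q_x+\hat Q_x$. The displayed formula is its McShane extension, and Eq. (C.2) holds.

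Assumption 2.1(i) is uniform in $\xi$, so $|Q_x-Q_y|$ and $|\hat Q_x-\hat Q_y|$ are at most $L|x-y|$. Thus $|G_x'-G_y'|\le4L|x-y|$, which gives Eq. (C.1). ∎

## Appendix D. Proofs of Theorems 3.1 and 3.2

Fix $t\le T-h$. Let $(Y,Y+\Delta)$ and $(\hat Y,\hat Y+\hat\Delta)$ be optimally coupled copies of $(X_t,X_{t+h})$ and $(\hat X_t,\hat X_{t+h})$. With $w=w(t,h)$,

$$
\|Y-\hat Y\|_2\le w,\qquad\|\Delta-\hat\Delta\|_2\le2w.
$$

For functions $\Phi(x,z)$, $p(x)$, and $\hat p(x)$, we have $\mathbb E[p(Y)-\hat p(Y)]=I_1+\dots+I_5$, where

$$
\begin{aligned}
I_1&=\mathbb E[p(Y)-\Phi(Y,\Delta)],&I_2&=\mathbb E[\Phi(Y,\Delta)-\Phi(Y,\hat\Delta)],\\
I_3&=\mathbb E[\Phi(Y,\hat\Delta)-\Phi(\hat Y,\hat\Delta)],&I_4&=\mathbb E[\Phi(\hat Y,\hat\Delta)-\hat p(\hat Y)],\\
I_5&=\mathbb E[\hat p(\hat Y)-\hat p(Y)].
\end{aligned}
$$

The coupling need not be adapted. However, $I_1$ and $I_4$ each involve only one process, so the Markov property and Lemma B.1 apply to them. The other terms are bounded by the Cauchy–Schwarz inequality.

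In each step below, $D$ is a $C$-Lipschitz error function and $e=\|D(Y)\|_2$. Thus $\|D(\hat Y)\|_2\le e+Cw$. We prove

$$
e^2\le C(e\omega+\omega^2)\tag{D.1}
$$

for a suitable $\omega$. This implies $e\le C\omega$.

**Step 1: the drift.** Take $D=D_f$ and $F=f-\hat f$. Set $\Phi(x,z)=F(x)\cdot z/h$, $p=F\cdot f$, and $\hat p=F\cdot\hat f$. Then $p-\hat p=D^2$. Lemma B.1(a,b) gives

$$
|I_1|+|I_4|\le C\sqrt h\,(e+w),\qquad|I_2|\le2ew/h,\qquad|I_3|\le Cw/\sqrt h,\qquad|I_5|\le Cw.
$$

For $I_5$ we used $|\hat p(x)-\hat p(y)|\le C(\langle x\rangle+\langle y\rangle)|x-y|$. Hence Eq. (D.1) holds with $\omega=\sqrt h+w/h$.

**Step 2: the diffusion.** Let $a=\sigma\sigma^T$ and $\hat a=\hat\sigma\hat\sigma^T$. Apply Lemma C.1 to $P_x=\mathcal N(0,a(x))$ and $\hat P_x=\mathcal N(0,\hat a(x))$, so that $D(x)=W_1(P_x,\hat P_x)$. Set

$$
\Phi(x,z)=u_x(z/\sqrt h),\qquad p(x)=\int u_x\,dP_x,\qquad\hat p(x)=\int u_x\,d\hat P_x.
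$$

Then $p-\hat p\ge D^2/8$, and $\hat p$ obeys the same local Lipschitz bound as in Step 1. Lemma B.1(a,b), the bound $|\nabla u_x|\le2D(x)$, and Eq. (C.1) give

$$
|I_1|+|I_4|\le C\sqrt h\,(e+w),\qquad|I_2|\le Cew/\sqrt h,\qquad|I_3|+|I_5|\le Cw.
$$

Hence Eq. (D.1) holds with $\omega=\sqrt h+w/\sqrt h$.

It remains to show $D_\sigma\le CD$. By continuity we may assume that $a,\hat a$ are invertible. Write $a=R\hat aR$ with $R$ symmetric and positive definite. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $R$, and let $Z\sim\mathcal N(0,\hat a)$. Then

$$
D_\sigma^2\le\mathbb E|RZ-Z|^2=\sum_{i=1}^d\Big(\sqrt{v_i^Tav_i}-\sqrt{v_i^T\hat av_i}\Big)^2\le\frac{\pi d}2D^2.
$$

The last inequality uses the $1$-Lipschitz test functions $z\mapsto|v_i\cdot z|$.

**Step 3: test functions for the jumps.** We treat three cases together:

- $D=D_\beta$ and $k=4$;
- $D=D_\beta$, $d=1$, and $k=3$;
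- $D=D_{\beta,1}$ and $k=3$.

Lemma C.2 in the first two cases, and Lemma C.1 in the third, give regular functions $u_y$ with

$$
\int u_y\,d(K_y-\hat K_y)\ge cD(y)^2,\qquad\|\nabla u_y\|_{L^2(K_y+\hat K_y)}\le CD(y).
$$

When $k=3$, they also satisfy Eq. (C.1).

Put $\rho=\sqrt h\le1$. If $|x-y|\le\sqrt d\,\rho$, couple the jumps from $x$ and $y$ through their common mark. Taylor's formula changes the first integral by at most $C\rho D(y)+C\rho^2$, and the gradient norm changes by at most $C\rho$. Hence

$$
\int u_y\,d(K_x-\hat K_x)\ge cD(x)^2-C\rho^2,\qquad\|\nabla u_y\|_{L^2(K_x+\hat K_x)}\le C(D(x)+\rho).\tag{D.2}
$$

Choose radii and lags

$$
(r_1,h_1)=(\rho,\rho^{8/3}),\qquad(r_2,h_2)=(\rho^{2/3},\rho^2).
$$

Thus $h_1=h^{4/3}$, $h_2=h$, and $h_j^3r_j^{-6}=\rho^2$ for both $j$. Fix a constant $A$ with $|u_y(z)|\le A|z|^2$, and define

$$
\Theta_1=S_{Ar_1^2}-S_{Ar_2^2},\qquad\Theta_2=S_{Ar_2^2}.
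$$

Both functions are $1$-Lipschitz, and $\Theta_j\circ u_y$ vanishes on $\{|z|\le r_j\}$. Also $|\Theta_1|\le A\rho^{4/3}$ and $|s-\Theta_1(s)-\Theta_2(s)|\le A\rho^2$. We truncate the values of $u_y$ because a cutoff in $z$ would spoil the gradient bound in Eq. (D.2).

For $y\in\rho\mathbb Z^d$ let $\zeta_y(x)=\prod_i(1-|x_i-y_i|/\rho)_+$. These functions form a partition of unity. Set

$$
v^j_x=\sum_y\zeta_y(x)\,\Theta_j\circ u_y,\qquad g_x=\sum_y\zeta_y(x)\,|\nabla u_y|.
$$

The pair $(v_x^j,g_x)$ is $r_j$-admissible. Put $p_j(x)=\int v^j_x\,dK_x$ and $\hat p_j(x)=\int v_x^j\,d\hat K_x$. By Eq. (D.2),

$$
\sum_{j=1}^2\big(p_j(x)-\hat p_j(x)\big)\ge cD(x)^2-C\rho^2,\qquad\|g_x\|_{L^2(K_x+\hat K_x)}\le C(D(x)+\rho).\tag{D.3}
$$

The map $x\mapsto v_x^j(z)$ is a multilinear interpolant. Its Lipschitz constant is at most $\sqrt d/\rho$ times the largest difference between its values at adjacent lattice points. Hence $|v_x^j(z)-v^j_{x'}(z)|\le M_j(z)|x-x'|$, with

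$$
M_1(z)=C\rho^{1/3}1_{\{|z|>\rho\}},\qquad M_2(z)=C\rho^{3-k}(|z|+|z|^2).\tag{D.4}
$$

For $M_1$ we used the bound on $|\Theta_1|$. For $M_2$ we used Eq. (C.1) when $k=3$, and $|u_y(z)|\le A|z|^2$ when $k=4$.

**Step 4: the jump estimate.** Put $w_j=w(t,h_j)$. For each $j$, use the five-term identity at lag $h_j$, with $\Phi(x,z)=v_x^j(z)/h_j$ and $(p,\hat p)=(p_j,\hat p_j)$. The law of $Y$ is the same for both lags.

Lemma B.1(d), Eq. (D.3), and the eighth-moment bound give

$$
|I_1|+|I_4|\le C\rho\,(e+w_j+\rho).
$$

Eq. (B.1) with $\bar g$, and the second estimate in Lemma B.1(d), give

$$
|I_2|\le\frac{2w_j}{h_j}\|\bar g_Y(\Delta)\|_2+\frac{Cw_j^2}{h_j}\le C(e+\rho)\frac{w_j}{\sqrt{h_j}}+\frac{Cw_j^2}{h_j}.
$$

Since $h_1^4\rho^{-8}=h_1$, Lemma B.1(c) yields $\|M_1(\hat\Delta)\|_2\le C\rho^{1/3}\sqrt{h_1}$ at lag $h_1$. Lemma B.1(a) yields $\|M_2(\hat\Delta)\|_2\le C\rho^{3-k}\sqrt{h_2}$ at lag $h_2$. In both cases,

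$$
|I_3|\le h_j^{-1}w_j\|M_j(\hat\Delta)\|_2\le Cw_j\rho^{2-k}.
$$

Finally, Eqs. (B.1) and (D.4) and Assumption 2.1(i) give
$$|\hat p_j(x)-\hat p_j(y)|\le C\rho^{3-k}(\langle x\rangle+\langle y\rangle)^2|x-y|.$$
Thus $|I_5|\le Cw_j\rho^{3-k}$.

Let $\omega=\rho+(w_1+w_2)\rho^{1-k}$. Then $w_j/\sqrt{h_j}\le\omega$ and $w_j\rho^{2-k}\le\omega^2$. Summing over $j$ and using Eq. (D.3) proves Eq. (D.1). That is,

$$
e\le C\Big(\sqrt h+\frac{w(t,h)+w(t,h^{4/3})}{h^{(k-1)/2}}\Big).
$$

If $U$ is finite, the couplings of $\nu$ with itself form a polytope. The positive entries of its finitely many vertices are at least some $c_\nu>0$. At a vertex that attains $D_{\beta,1}$, every matched pair of jumps is at distance at most $D_{\beta,1}/c_\nu$. Hence $D_\beta^2\le D_{\beta,1}^2/c_\nu$, and $k=3$ applies to $D_\beta$ in this case too.

**Step 5: integration in time.** Let $e(t)=\|D_\bullet(X_t,t)\|_2$. Square the bounds above and integrate over $[0,T-h]$. By Eq. (5) and Lemma B.1(a), $|e(t)-e(t-h)|\le C\sqrt h$. Therefore

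$$
\int_{T-h}^Te(t)^2dt\le2\int_{T-2h}^{T-h}e(t)^2dt+Ch^2.
$$

This covers the remaining interval and proves Theorem 3.1. ∎

**Proof of Theorem 3.2.** Take $t=0$. Then $Y=\hat Y=x$ and $w=W_2(\mu_h,\hat\mu_h)$. Steps 1 and 2 give

$$
D_f\le C(h^{1/2}+w/h),\qquad D_\sigma\le C(h^{1/2}+w/h^{1/2}).
$$

For the jumps let $\rho=h^{3/8}$, and take $u_x$ from Lemma C.2. The pair $v=S_{A\rho^2}\circ u_x$, $g=|\nabla u_x|$ is $\rho$-admissible, and $h^3\rho^{-6}=\rho^2$. Use $\Phi=v/h$, $p=\int v\,dK_x$, and $\hat p=\int v\,d\hat K_x$.

Then $p-\hat p\ge\frac12D_\beta^2-C\rho^2$ and $I_3=I_5=0$. The terms $I_1,I_2,I_4$ are bounded as in Step 4. We obtain

$$
D_\beta\le C(h^{3/8}+w/h^{1/2}).
$$

Each of these three estimates has the form $D\le C(h^a+w/h^b)$ for all $h\le h_0$, with $D\le C$. It implies $w\ge cDh^b$ for $h\le cD^{1/a}$. Integrating $w^2$ over such $h$ gives $\tilde W^2\ge cD^{2+(2b+1)/a}$. The three exponents are $8$, $6$, and $22/3$, as required. ∎
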